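# Multi-transport Distributional Regression from a Few Draws per Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution-on-distribution regression when, for each of $n$ units, the predictor and response distributions are seen only through $m$ random draws. Existing guarantees require $m\to\infty$, and for bounded $m$ even the Wasserstein mean of the responses is not identified. We show that the regression coefficients behave differently. In the multi-transport model, two draws from each predictor and one from the response identify all weights and the transport maps of all active predictors, under a nondegeneracy condition that allows dependence. One draw per predictor does not suffice. For random densities whose fluctuations decay with exponent $a>1$, we determine the minimax squared error for Lipschitz maps as a function of both sample sizes. It has order $(nm^{5/2})^{-2/(4a+3)}$, $(m\log n)^{-1}$ and $n^{-1}$ in three phases, separated at $m=n^{1/(2a-1)}$ and $m=n$. Logarithmic gaps remain only near these boundaries. The first rate is polynomial in $n$ already at $m=2$, and a convex program attains it.

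## 1 Introduction

Many data sets attach a probability distribution to each subject, region or group (Petersen et al., 2022). Regression between such distributions can be formulated through optimal transport. Ghodrati and Panaretos (2022a) link one predictor to the response by a monotone map. Chen et al. (2026) allow several predictors, by taking a weighted Fréchet mean of the transported predictors and a transported reference distribution. The weights and maps are the coefficients of this multi-transport model, and the reference term is its intercept.

The distributions themselves are rarely available. The usual remedy is to estimate each one from its $m$ draws and to treat the estimate as exact (Ghodrati and Panaretos, 2022a; Chen et al., 2023). If these estimates converge at rate $m^{-1/2}$, the bound of Chen et al. (2026) on the squared error is $m^{-1/2}+n^{-2/3}$. They interpret it as a phase transition. It is only an upper bound, however, and it gives no consistency when $m$ is bounded. The lower bound of Ghodrati and Panaretos (2022b) concerns fully observed distributions.

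In functional data analysis, a few observations per curve are enough once subjects are pooled (Yao et al., 2005; Cai and Yuan, 2011). For distributions this looks doubtful, since a draw does not reveal its quantile level. Finite sampling already obstructs estimation of the Wasserstein mean; see Bigot et al. (2018), Peng et al. (2026) and the minimax analysis in arXiv:2612.35086. Regression adds measurement error in the predictors. Zhou and Müller (2024) treat sampled responses with Euclidean predictors, and Xie and Ogden (2026) study bias correction for a scalar response.

We determine what can be learned when all the distributions are latent. There are three main findings.

1. *Identifiability.* Two draws per predictor identify the weights and predictor maps, although no finite number identifies the intercept map.
2. *Consistency.* Two draws also give consistent estimation, with no smoothing parameter and with dependent predictors.
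3. *Optimality.* We obtain the minimax rate jointly in $n$ and $m$. In the sparse phase the effective sample size is $nm^{5/2}$. For bounded $m$ we also obtain the minimax rate for the weights.

The starting point is that monotone maps commute with sorting, so the model imposes exact restrictions on order statistics. With two draws, these restrictions form a nonparametric instrumental variable problem (Hall and Horowitz, 2005). Our first estimator applies the cross-product device of jackknife instrumental variables (Angrist et al., 1999; Bibaut et al., 2024) to L-moments (Hosking, 1990). The middle phase comes from moment matching, as it does for binomial mixtures (Vinayak et al., 2019). The principal new ingredients concern the sparse phase. We pair a local fluctuation of a predictor with the residual in a window of about $\sqrt m$ ranks, and we prove that no procedure has a better rate.

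Section 2 collects preliminaries. Section 3 presents the model, identifiability and the estimators. Section 4 gives the rates, and Section 5 discusses computation. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Order Statistics

All distributions live on $[0,1]$. Write $F_\mu$ and $Q_\mu$ for the distribution and quantile functions of $\mu$, and $\mu(g)=\int g\,d\mu$. The order statistics of $q$ draws from $\mu$ can be written as $Q_\mu(U_{(r)})$, with $U_{(r)}$ uniform order statistics.

Let $b_{r,q}(u)=\binom qr u^r(1-u)^{q-r}$. For $H:\{0,\dots,q\}\to\mathbb R$, put $\Phi_H=\sum_rH(r)b_{r,q}$. Then
$$\Phi_H'=q\sum_{r<q}\{H(r+1)-H(r)\}b_{r,q-1},\qquad \int_0^1\Phi_H=\frac1{q+1}\sum_rH(r).\tag{1}$$

Give $\mathbb R^q$ the norm $\|v\|^2=q^{-1}\sum v_r^2$, and define $\mathcal B:L^2[0,1]\to\mathbb R^q$ by $(\mathcal Bg)_r=\mathbb Eg(U_{(r)})$. Then $\mathcal B^*\mathcal B$ is the Bernstein–Durrmeyer operator. For $l<q$, the Legendre polynomial of degree $l$ is an eigenfunction with eigenvalue $\prod_{i=1}^l(q-i)/(q+i)$ (Derriennic, 1981).

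Let $\Pi_d$ be the projection onto polynomials of degree at most $d\le q/2$. Set $\mathcal R=\Pi_d(\mathcal B^*\mathcal B)^{-1}\mathcal B^*$, where the inverse acts on polynomials of degree less than $q$. The eigenvalue formula gives
$$\mathcal R\mathcal B=\Pi_d,\qquad \|\mathcal R\|^2\le e^{4d^2/q}.\tag{2}$$

### 2.2 Notation

A dyadic interval $I$ has level $l$ if $|I|=2^{-l}$. Its left endpoint is $x_I$. Its Haar function $h_I$ equals $|I|^{-1/2}$ on the left half and $-|I|^{-1/2}$ on the right half. For $g=(g_1,\dots,g_p)$, put
$$g_I=(\langle g_j,h_I\rangle)_{j=1}^p,\qquad \|g\|_\circ^2=\sum_{j=1}^p\min_{c\in\mathbb R}\|g_j-c\|_{L^2}^2=\sum_I|g_I|^2 .$$
If the $g_j$ have bounded Lipschitz constants, then
$$|g_I|\lesssim|I|^{3/2},\qquad \sum_{|I|\le 2^{-J}}|g_I|^2\lesssim4^{-J}.\tag{3}$$
Unless stated otherwise, constants depend only on the quantities $p,a,B$ introduced below.

## 3 Methodology

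Let $\xi=(\xi_1,\dots,\xi_p)$ be the predictors and $\eta$ the response. Take the reference distribution $\xi_0$ to be uniform, and abbreviate $F_j=F_{\xi_j}$ and $Q_j=Q_{\xi_j}$.

In the multi-transport model, $\eta=T_\varepsilon\#\Gamma(\xi)$ with $Q_{\Gamma(\xi)}=\sum_{j=0}^p\alpha_jT_j\circ Q_j$. The noise map $T_\varepsilon$ is monotone and satisfies $\mathbb E(T_\varepsilon\mid\xi)=\mathrm{id}$. Writing $\theta_j=\alpha_jT_j$, we use only the consequence
$$\mathbb E(Q_\eta\mid\xi)=\sum_{j=0}^p\theta_j^*\circ Q_j.\tag{4}$$
The $\theta_j$ are continuous and nondecreasing, with $\theta_j(0)=0$. The weights $\alpha_j=\theta_j(1)$ sum to one. Let $\Theta_B$ be the set of parameters whose components are $B$-Lipschitz. Chen et al. (2026) also impose a Lipschitz condition when distributions are sampled.

There are $n\ge2$ independent copies of $(\xi,\eta)$. From each distribution in each copy we observe $m$ draws, all independent given the distributions. The law of $\xi$, called the *design*, is unknown. So is the law of the noise.

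Take $q$ draws $Y_r$ from $\eta$ and $q$ draws $X_{jr}$ from each $\xi_j$. Let $N_\eta(x)$ and $N_j(x)$ count those that are at most $x$.

**Proposition 1.** *Under (4), for every $r$ and every $H$,*
$$\mathbb E\Big\{Y_{(r)}-\sum_{j=1}^p\theta_j^*(X_{j(r)})\,\Big|\,\xi\Big\}=(\mathcal B\theta_0^*)_r,\tag{5}$$
$$\mathbb E\Big\{\int_0^1H(N_\eta(y))\,dy\,\Big|\,\xi\Big\}=\sum_{j=0}^p\int_0^1\Phi_H(F_j)\,d\theta_j^* .\tag{6}$$

Since $H(N_j(x))$ is unbiased for $\Phi_H(F_j(x))$, both identities yield estimating equations with no finite-$q$ bias.

### 3.1 Identifiability

Define $V(g)=\operatorname{Var}\{\sum_{j=1}^p\xi_j(g_j)\}$.

**Assumption 1 (Nondegeneracy).** If $g$ is continuous and $V(g)=0$, then every $g_j$ is constant.

For example, Beta predictors satisfy this whenever their parameters have a joint density, by completeness of the exponential family. This covers the simulation designs of Chen et al. (2026).

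**Theorem 1 (Identifiability).**

*(a) Under Assumption 1, the joint law of two draws from each predictor and one draw from the response determines $\theta_1^*,\dots,\theta_p^*$ and all the weights.*

*(b) With one draw from the predictor, the weights are not identified, even if $p=1$, Assumption 1 holds and $\eta$ is observed exactly.*

*(c) Suppose that $\theta_0^*-\gamma\,\mathrm{id}$ is nondecreasing for some $\gamma>0$. For every design there is a noise law under which $\theta_0^*$ is not identified for any finite $m$.*

**Remark 1.** The intercept cancels from every contrast $Q_{\Gamma(\xi)}-Q_{\Gamma(\xi')}$. Thus (a) identifies the effect of any change in the predictors on every response quantile. If $\alpha_0=0$, as in the model of Ghodrati and Panaretos (2022a), it identifies the whole regression operator.

### 3.2 Estimation

Let $n'=\lfloor n/2\rfloor$. For a unit-level quantity $Z$, write $\nabla Z_i=Z_i-Z_{i+n'}$, and let $\mathbb E_n$ denote the average over $i\le n'$. The criteria below do not involve $\theta_0$. Any measurable minimizer may be used.

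*The cross-product estimator.* Fix $q\le m/2$ and $d\le q/2$. Take $q$ response draws, and two disjoint subsamples $X_j',X_j''$ of size $q$ from each predictor. Put
$$e'(\theta)=\nabla\,\mathcal R\Big(Y_{(r)}-\sum_{j=1}^p\theta_j(X'_{j(r)})\Big)_{r\le q},$$
and define $e''(\theta)$ in the same way from $X''$. The estimator is
$$\hat\theta^{q,d}\in\arg\min_{\theta\in\Theta_B}\mathbb E_n\langle e'(\theta),e''(\theta)\rangle .\tag{7}$$
For $q=1$ and $d=0$, this is least squares with the square replaced by a product of two residuals.

*The localized estimator.* Fix $a>1$ and let $q=\lfloor(m+1)/3\rfloor$. From each predictor take three disjoint subsamples, of sizes $q$, $q$ and $q-1$. The first, together with $q$ response draws, gives the residual
$$\rho(H,\theta)=\int_0^1H(N_\eta(y))\,dy-\sum_{j=1}^p\int_0^1H(N_j(x))\,d\theta_j(x).$$
The second gives $\hat\beta_{jI}$, the sample mean of $h_I$. The third gives $R_{jI}$, the number of draws that are at most $x_I$.

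For an integer $L\ge1$, let $\chi_L=1_{[0,L)}-1_{[L,2L)}$ and
$$\kappa_L(r)=\frac1{2L}\sum_{s\in\mathbb Z}\chi_L(s)\chi_L(s+r).$$
This kernel has $\kappa_L(0)=1$, is bounded by one, sums to zero and vanishes for $|r|\ge2L$. Its increments are at most $3/(2L)$ in absolute value.

For a sufficiently large constant $A=A(p,a,B)\ge3$, set
$$L_l=\big\lceil A\sqrt q\,\max(1,2^{-l}\sqrt q)^{(a+1)/2}\big\rceil .$$
For $I$ of level $l$, define
$$H_{jI}(r)=\begin{cases}q^{-1}\sum_{s<r-R_{jI}}\kappa_{L_l}(s),&L_l<q,\\ r/q,&L_l\ge q.\end{cases}$$
Let $\hat M_I(\theta)\in\mathbb R^p$ have entries $\mathbb E_n\{(\nabla\hat\beta_{jI})\,\rho(H_{jI},\theta)\}$. With $K_0=(nm^{5/2})^{1/(4a+3)}$ and $J=\lceil\log_2K_0\rceil$, the estimator is
$$\tilde\theta\in\arg\min_{\theta\in\Theta_B}\sum_{|I|>2^{-J}}|I|^{-4a}|\hat M_I(\theta)|^2 .\tag{8}$$

## 4 Statistical Analysis

We begin with two draws and a general design.

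**Theorem 2.** *Let $m\ge2$, $\theta^*\in\Theta_B$ and $\hat\theta=\hat\theta^{1,0}$. For every design, $\mathbb EV(\hat\theta-\theta^*)\lesssim n^{-1/2}$. Under Assumption 1, $\max_{j\ge1}\|\hat\theta_j-\theta_j^*\|_\infty\to0$ in probability. If, for some $a\ge0$,*
$$V(g)\gtrsim\|g\|_\circ^{2a+2}\qquad\text{for all }g\in\Theta_B-\Theta_B,\tag{9}$$
*then $\mathbb E\|\hat\theta-\theta^*\|_\circ^2\lesssim n^{-2/(4a+3)}$.*

Condition (9) involves only the covariance of the predictors. To find the exact dependence on $m$, we describe their variation scale by scale. Fix $a>1$ and $B\ge200$, and let $\beta_I=(\xi_j(h_I))_{j=1}^p$.

**Assumption 2 (Random densities).**

1. The predictor densities take values in $[B^{-1},B]$.
2. The vectors $\beta_I$ are independent. The eigenvalues of $\Sigma_I=\operatorname{Cov}(\beta_I)$ lie in $[B^{-1}|I|^{2a},B|I|^{2a}]$.
3. The law of $\beta_{[0,1]}$ is bounded below by Lebesgue measure on some cube of side $B^{-1}$.

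The mean densities need not be smooth, and the predictors may be correlated at every scale. By (3), $V(g)\gtrsim K^{-2a}(\|g\|_\circ^2-CK^{-2})$ for all $K\ge1$. Taking $K$ to be a large multiple of $1/\|g\|_\circ$ gives (9).

The next lemma shows that our loss is equivalent to the predictive semi-norm of Chen et al. (2026), with the intercept profiled out.

**Lemma 1.** *Under Assumption 2,*
$$\min_{g_0\in L^2}\mathbb E\Big\|\sum_{j=0}^pg_j\circ Q_j\Big\|_{L^2}^2=\int_0^1\operatorname{Var}\Big\{\sum_{j=1}^pg_j(Q_j(u))\Big\}du\asymp\|g\|_\circ^2 .$$

Let $\mathfrak R(n,m)=\inf_{\hat\theta}\sup\mathbb E\|\hat\theta-\theta^*\|_\circ^2$. The supremum is over all laws satisfying (4) and Assumption 2, with $\theta^*\in\Theta_B$. Define
$$r(n,m)=\begin{cases}(nm^{5/2})^{-2/(4a+3)},& m\le n^{1/(2a-1)},\\ (m\log n)^{-1},& n^{1/(2a-1)}<m<n,\\ n^{-1},& m\ge n.\end{cases}$$

**Theorem 3 (Minimax rate).** *Let $n,m\ge2$ and $\epsilon>0$. Then*
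$$\mathfrak R(n,m)\asymp r(n,m)$$
*in each of the ranges*
$$m\le n^{1/(2a-1)-\epsilon},\qquad n^{1/(2a-1)+\epsilon}\le m\le n^{1-\epsilon},\qquad m\ge n,$$
*with constants that may depend on $\epsilon$. The rate is attained by (8) in the first range and by (7) in the other two. For all $n,m\ge2$,*
$$r(n,m)(\log n)^{-2}\lesssim\mathfrak R(n,m)\lesssim r(n,m)\log n .$$

**Remark 2.** A sample locates an interior quantile level only to within about $m^{-1/2}$, but in the sparse phase the maps are resolved on a finer scale. A fine fluctuation of a predictor density shifts a local average of the response quantiles, in proportion to the corresponding Haar coefficient of the map. Measuring the fluctuation contributes a factor $m$ to the effective sample size. Confining the residual to a window of width $w\asymp m^{-1/2}$ contributes $w^{-3}\asymp m^{3/2}$.

The weights are boundary values of the $\theta_j$, so they require a separate analysis.

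**Theorem 4 (Weights).** *For each fixed $m\ge2$, over the same class of laws,*
$$\inf_{\hat\alpha}\sup\mathbb E|\hat\alpha-\alpha^*|\asymp n^{-1/(4a+3)},$$
*with constants that may depend on $m$.*

**Remark 3.** The lower bounds in Theorems 3 and 4 hold even if the design is known and the responses are absolutely continuous. For bounded $m$, the estimator of Theorem 2 is therefore minimax without knowledge of $a$. For growing $m$ we have not treated adaptation to $a$, the case $a\le1$, or dependence among the $\beta_I$.

## 5 Implementation and Computation Details

Both criteria depend on $\theta_j$ only through its values at the observed draws and at the endpoints. Monotonicity, the Lipschitz bound and the simplex condition are linear constraints on these values. Since $\hat M_I$ is affine, (8) is a finite convex quadratic program. The quadratic objective in (7) need not be convex, and our guarantees for it concern a global minimizer.

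# Supplementary Material

## S1 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* We have $\mathbb E(Y_{(r)}\mid\xi,\eta)=(\mathcal BQ_\eta)_r$ and $\mathbb E\{\theta_j(X_{j(r)})\mid\xi\}=(\mathcal B(\theta_j\circ Q_j))_r$. Thus (5) follows from (4).

For (6), write $\Phi(F(x))=\Phi(1)-\int_0^1\Phi'(u)1\{x<Q(u)\}\,du$. For continuous nondecreasing $g$ with $g(0)=0$, Fubini's theorem gives
$$\int_0^1\Phi(F)\,dg=g(1)\Phi(1)-\int_0^1\Phi'(u)\,g(Q(u))\,du .$$
Apply this with $\Phi=\Phi_H$ to $(F_\eta,\mathrm{id})$ and to each $(F_j,\theta_j^*)$, and use (4). ∎

*Proof of Theorem 1.* (a) Conditional independence and (5) with $q=1$ give
$$\operatorname{Cov}\Big\{Y-\sum_{j\ge1}\theta_j(X_j'),\ Y-\sum_{j\ge1}\theta_j(X_j'')\Big\}=\mathbb E\operatorname{Var}(Y\mid\xi)+V(\theta-\theta^*).$$
The left side is determined by the law of the data, and any parameter that generates this law minimizes it. At a minimizer, each $\theta_j-\theta_j^*$ with $j\ge1$ is constant. It vanishes at $0$, so it is zero.

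For the other parts we use the *step noise* $T_\varepsilon(y)=1\{y>U\}$, with $U$ uniform and independent of $\xi$. Its mean is the identity. The response puts mass $v=F_{\Gamma(\xi)}(U)$ at $0$ and the rest at $1$, and $\mathbb P(v<u\mid\xi)=Q_{\Gamma(\xi)}(u)$. The number $R$ of zeros is sufficient for the response sample. By (6),
$$\mathbb P(R=r\mid\xi)=\sum_{j=0}^p\int b_{r,m}(F_j)\,d\theta_j .\tag{10}$$

(b) Let $P$ be a design satisfying Assumption 1 whose mean measure is uniform, such as the one in Section S6. Consider two models with step noise.

- The first has design $P$ and $\theta_0=\theta_1=\mathrm{id}/2$.
- The second has $\theta_0=0$ and $\theta_1=\mathrm{id}$. Its predictor is drawn from $P$ with probability $1/2$ and is the uniform distribution otherwise.

In both models,
$$\mathbb P(X\in S,\ v<u)=\tfrac12|S|u+\tfrac12\mathbb E_P\{\xi_1(S)Q_1(u)\}.$$
Both designs satisfy Assumption 1, but the values of $\alpha_1$ are $1/2$ and $1$.

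(c) Let $\psi\neq0$ be bounded by $\gamma$ and orthogonal to the polynomials of degree at most $m$. Adding $\int_0^x\psi$ to $\theta_0^*(x)$ gives another parameter and leaves (10) unchanged. ∎

## S2 Proof of Theorem 2

We first record two inequalities that are used again later. Suppose that a Hilbert-valued statistic of a pair of units has the form
$$Z(\theta)=Z^0+\sum_{j=1}^p\int_0^1Z^{j,x}\theta_j'(x)\,dx .$$
Call $Z^0$ and the $Z^{j,x}$ its *components*. The Cauchy–Schwarz inequality and independence of the pairs give
$$\mathbb E\sup_{\theta\in\Theta_B}\|(\mathbb E_n-\mathbb E)Z(\theta)\|^2\lesssim\frac1n\Big\{\mathbb E\|Z^0\|^2+\sum_j\int_0^1\mathbb E\|Z^{j,x}\|^2dx\Big\}.\tag{11}$$
Because $\theta_j(X)=\int1\{X>x\}\theta_j'(x)\,dx$, the residuals $e'$ and $e''$ have this form. Their components have norm at most $\|\mathcal R\|$.

Next put
$$D'g=\nabla\mathcal R\Big(\sum_{j\ge1}g_j(X'_{j(r)})\Big)_{r\le q},\qquad Dg=\nabla\,\Pi_d\sum_{j\ge1}g_j\circ Q_j,$$
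and define $D''$ from $X''$. Write $\delta=\theta-\theta^*$. Given the predictor distributions, (2) and (5) show that $D'g$ has mean $Dg$ and that $e'(\theta)$ has mean $-D\delta$.

The criterion (7) at $\theta$, minus its value at $\theta^*$, equals
$$-\mathbb E_n\{\langle e''(\theta),D'\delta\rangle+\langle e'(\theta^*),D''\delta\rangle\}.$$
Its expectation is $\mathcal E(\delta):=\mathbb E\|D\delta\|^2$. Hence, at the minimizer,
$$\mathcal E(\delta)\le(\mathbb E_n-\mathbb E)\{\langle e''(\theta),D'\delta\rangle+\langle e'(\theta^*),D''\delta\rangle\}.\tag{12}$$
We always bound the first term uniformly in the argument of $e''$. By symmetry, the same bound then applies to the second.

Now take $q=1$ and $d=0$. Then $\mathcal E=2V$ and $D'\delta=\sum_{j,I}\delta_{jI}\nabla h_I(X_j')$. At level $l$ we have $\sum_Ih_I^2=2^l$. Apply (11) to the vector $(e''(\theta)\nabla h_I(X_j'))_{j,|I|=2^{-l}}$. It follows that the right side of (12) is at most
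$$\sum_{l\ge0}S_l\Big(\sum_{|I|=2^{-l}}|\delta_I|^2\Big)^{1/2},\qquad \mathbb ES_l^2\lesssim2^l/n .$$
Split the sum at $2^l=K$ and use (3) on the tail. This gives
$$V(\delta)\le\|\delta\|_\circ S+S',\qquad \mathbb ES^2\lesssim K/n,\qquad \mathbb ES'\lesssim(nK)^{-1/2}.$$
Taking $K=1$ proves the first assertion. The second follows because $\Theta_B$ is compact and $V$ is continuous in the uniform norm.

Under (9), $\|\delta\|_\circ^2\lesssim K^{2a}V(\delta)+K^{-2}$. Therefore
$$\mathbb E\|\delta\|_\circ^2\lesssim K^{4a+1}n^{-1}+K^{2a-1/2}n^{-1/2}+K^{-2}.$$
Take $K\asymp n^{1/(4a+3)}$. ∎

## S3 Proof of Lemma 1

The equality follows by centering, and the upper bound follows from the bound on the densities.

For the lower bound, condition on all coefficients except $\beta_{[0,1]}$. Write the conditional variance as half the mean squared difference of two copies, and restrict both copies to the cube of Assumption 2. Under Lebesgue measure on the cube, the cross terms between predictors vanish. It therefore suffices to treat one predictor and one function $g$.

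Let $\tau(x)=\min(x,1-x)$. The distribution function is $F_b=G+b\tau$, with $b$ in an interval of length $1/B$, and $F_b'\in[B^{-1},B]$. We must bound
$$\iiint\{g(Q_b(u))-g(Q_{b'}(u))\}^2\,db\,db'\,du$$
from below.

Restrict $b$ to the middle half of its interval, and substitute $x=Q_b(u)$ and $y=Q_{b'}(u)$. Then
$$b'-b=\frac{F_b(x)-F_b(y)}{\tau(y)},\qquad \Big|\frac{\partial b'}{\partial y}\Big|=\frac{F_{b'}'(y)}{\tau(y)} .$$
For a small constant $c$, every $y$ with $|y-x|\le c\tau(x)$ is attained. The integral is thus at least a constant times
$$\iint_{|x-y|\le c\tau(x)}\frac{\{g(x)-g(y)\}^2}{\tau(x)}\,dx\,dy .\tag{13}$$

Partition $(0,1)$ into consecutive intervals $J_k$, $k\in\mathbb Z$, with endpoints $\varrho^i/2$ and $1-\varrho^i/2$ for $i\ge0$. Index them so that $|J_k|\asymp\varrho^{|k|}$. Choose $\varrho<1$ so close to one that each $(J_k\cup J_{k+1})^2$ lies in the domain of (13). If $\mu_k$ is the mean of $g$ on $J_k$, then (13) dominates a constant times
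$$\sum_k\|g-\mu_k\|_{L^2(J_k)}^2+\sum_k\varrho^{|k|}(\mu_{k+1}-\mu_k)^2 .$$
For $k>0$,
$$\varrho^{k/2}|\mu_k-\mu_0|\le\sum_{0\le i<k}\varrho^{(k-i)/2}\,\varrho^{i/2}|\mu_{i+1}-\mu_i|,$$
and similarly for $k<0$. By Young's convolution inequality, the second sum controls $\sum_k|J_k|(\mu_k-\mu_0)^2$. So (13) controls $\|g-\mu_0\|_{L^2}^2$. ∎

## S4 Theorem 3: Upper Bound in the Sparse Phase

Assume $m\le n^{1/(2a-1)}$, which is equivalent to $K_0\ge\sqrt m$. Write $M_I(\theta)=\mathbb E\hat M_I(\theta)$ and $\delta=\theta-\theta^*$.

**Step 1: the population equations.** Fix $I$ of level $l$. Put
$$\bar\beta=\beta_I-\mathbb E\beta_I,\qquad t(x)=\int_0^xh_I,\qquad G_k=F_k-\bar\beta_kt,\qquad \Phi_j=\Phi_{H_{jI}}.$$
The function $t$ vanishes outside the interior of $I$. In particular $F_j(x_I)=G_j(x_I)$, so $(\Phi_j,G_1,\dots,G_p)$ is independent of $\bar\beta$. Also, $G_k$ is the conditional mean of $F_k$ given the other coefficients. It is therefore a $B$-Lipschitz distribution function.

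Condition on the predictors and the third subsamples of the first unit of a pair. Then $\nabla\hat\beta_{jI}$ has mean $\bar\beta_j$ and is independent of the residual. By (6),
$$M_{jI}(\theta)=\mathbb E\Big[\bar\beta_j\Big\{\int\Phi_j\,d\theta_0^*-\sum_{k=1}^p\int\Phi_j(F_k)\,d\delta_k\Big\}\Big].$$
By independence, the intercept term vanishes, and we may subtract $\Phi_j(G_k)$ from $\Phi_j(F_k)$. Hence
$$M_{jI}(\theta)=-\sum_k\mathbb E\Big\{\bar\beta_j\bar\beta_k\int_It\,\Psi_{jk}\,d\delta_k\Big\},\qquad \Psi_{jk}=\int_0^1\Phi_j'(G_k+s\bar\beta_kt)\,ds .$$

Set $\varepsilon_l=2^{-l}q/L_l$ if $L_l<q$, and $\varepsilon_l=0$ otherwise. Applying (1) twice gives $\|\Phi_j''\|_\infty\le\frac32\varepsilon_l/|I|$. Thus $\Psi_{jk}$ has Lipschitz constant $\lesssim\varepsilon_l/|I|$. Moreover $\Psi_{jk}(x_I)=\Phi_j'(F_k(x_I))$ is independent of $\bar\beta$.

Let $c_{kI}$ be the mean of $\delta_k$ on $I$. Integrating by parts and using $|t|\le|I|^{1/2}$, we obtain
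$$-\int_It\Psi_{jk}\,d\delta_k=\int_I(\delta_k-c_{kI})(h_I\Psi_{jk}+t\Psi_{jk}')=\Psi_{jk}(x_I)\,\delta_{kI}+O\big(\varepsilon_l\|\delta_k-c_{kI}\|_{L^2(I)}\big).$$
Define $\Omega_{jk}=\mathbb E\Phi_j'(F_k(x_I))$, and let $\odot$ be the entrywise product. We have shown that
$$|M_I(\theta)-(\Sigma_I\odot\Omega)\delta_I|\lesssim|I|^{2a}\varepsilon_l\sum_k\|\delta_k-c_{kI}\|_{L^2(I)}.\tag{14}$$
The constant does not depend on $A$.

**Step 2: inversion.** If $L_l\ge q$, all entries of $\Omega$ equal one. Otherwise (1) gives $\Omega_{jk}=\mathbb E\kappa_{L_l}(N-N')$. Here, given $\xi$, the variables $N$ and $N'$ are independent binomials with $q-1$ trials and success probabilities $F_k(x_I)$ and $F_j(x_I)$.

Since $\kappa_L(r-r')=(2L)^{-1}\sum_s\chi_L(s+r)\chi_L(s+r')$, the matrix $\Omega$ is an average of Gram matrices. On the diagonal $\mathbb E|N-N'|\le\sqrt q$, so
$$\Omega_{jj}\ge1-\frac{3\sqrt q}{2L_l}\ge\frac12 .$$
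In both cases, the Schur product theorem shows that the smallest eigenvalue of $\Sigma_I\odot\Omega$ is at least $|I|^{2a}/(2B)$.

With $z=2^{-l}\sqrt q$, we have $\varepsilon_l\le A^{-1}\min(z,z^{-(a-1)/2})$. Hence $\sum_l\varepsilon_l^2\lesssim A^{-2}$. At each level, $\sum_{k,I}\|\delta_k-c_{kI}\|_{L^2(I)}^2\le\|\delta\|_\circ^2$. Solving (14) for $\delta_I$, summing the squares and using (3) gives
$$\|\delta\|_\circ^2\le C\sum_{|I|>2^{-J}}|I|^{-4a}|M_I(\theta)|^2+CA^{-2}\|\delta\|_\circ^2+C4^{-J}.\tag{15}$$
Fix $A$ so that $CA^{-2}\le1/2$.

**Step 3: the stochastic error.** Let $w_l=\min(1,L_l/q)$. If $L_l<q$, then $H_{jI}$ has at most $4L_l$ nonzero values, each bounded by $4L_l/q$. In both cases, therefore, $(q+1)^{-1}\sum_rH_{jI}(r)^2\lesssim w_l^3$.

Apply (6) to $H_{jI}^2$. Together with (1) and the bounds on the densities and on the derivatives of $\theta^*$, it gives
$$\mathbb E\Big\{\int H_{jI}(N_\eta(y))^2dy+\sum_k\int H_{jI}(N_k(x))^2dx\ \Big|\ \xi,R_{jI},\nabla\hat\beta_{jI}\Big\}\lesssim w_l^3 .$$
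Also $\mathbb E(\nabla\hat\beta_{jI})^2\le2B(|I|^{2a}+1/q)$. By (11),
$$\mathbb E\sup_{\theta}|\hat M_I(\theta)-M_I(\theta)|^2\lesssim n^{-1}(|I|^{2a}+q^{-1})w_l^3 .\tag{16}$$

Since $M_I(\theta^*)=0$, the weighted norm of $M(\tilde\theta)$ is at most twice the supremum of the weighted norm of $\hat M-M$. Combining (15) and (16),
$$\mathbb E\|\tilde\theta-\theta^*\|_\circ^2\lesssim K_0^{-2}+\frac1n\sum_{l<J}\big(2^{(2a+1)l}+q^{-1}2^{(4a+1)l}\big)w_l^3 .$$
We split the sum at $2^l=\sqrt q$.

- For $2^l\ge\sqrt q$, the second term in parentheses dominates and $w_l\lesssim q^{-1/2}$. These levels contribute $\lesssim K_0^{4a+1}m^{-5/2}$.
- For $2^l<\sqrt q$, use $w_l^3\lesssim q^{-3/2}(2^{-l}\sqrt q)^{3(a+1)/2}$. The resulting terms increase geometrically, because $2a+1>3(a+1)/2$. Their sum is $\lesssim q^{2a-2}\lesssim K_0^{4a+1}m^{-5/2}$.

Finally, $K_0^{4a+1}m^{-5/2}/n=K_0^{-2}=r(n,m)$. ∎

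## S5 Theorem 3: Upper Bound in the Other Phases

Consider (7) with $q=\lfloor m/2\rfloor$ and $1\le d\le q/2$. Put $\Lambda=\|\mathcal R\|$. The functions $\delta_j\circ Q_j$ are Lipschitz, so Jackson's inequality bounds their $L^2$ distance from the polynomials of degree $d$ by $C/d$. By Lemma 1,
$$\|\delta\|_\circ^2\lesssim\mathcal E(\delta)+d^{-2}.$$

In (12), write $D'=D+(D'-D)$. The operator $D$ is bounded on $(L^2)^p$ and annihilates constants. Applying (11) to $D^*e''(\theta)$ bounds the contribution of $D$ by $\|\delta\|_\circ S$, where $\mathbb ES^2\lesssim\Lambda^2/n$.

For the remainder, let $1^{j,y}$ have $j$th entry $1\{\cdot>y\}$ and all other entries zero. The contribution of $D'-D$ is at most a constant times
$$S'=\sum_j\sup_\theta\big\|(\mathbb E_n-\mathbb E)\langle e''(\theta),(D'-D)1^{j,y}\rangle\big\|_{L^2(dy)} .$$
Let $e$ be a component of $e''$ and put $v=\mathcal R^*e$, so that $\|v\|\le\Lambda^2$. Condition on $v$ and on the predictor distributions. Then $\langle e,(D'-D)1^{j,y}\rangle$ is the difference of two centered variables. Before centering, each has the form $q^{-1}\sum_{r>N}v_r$, with $N\sim\operatorname{Bin}(q,F_j(y))$.

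By the Efron–Stein inequality, each has variance at most $q^{-1}\sum_{s<q}v_{s+1}^2b_{s,q-1}(F_j(y))$. The integral of this bound over $y$ is at most $B\|v\|^2/q$. Hence (11) gives $\mathbb E(S')^2\lesssim\Lambda^4/(nq)$. Using (2), we conclude that
$$\mathbb E\|\hat\theta^{q,d}-\theta^*\|_\circ^2\lesssim d^{-2}+e^{4d^2/q}\{n^{-1}+(nm)^{-1/2}\}.$$

Let $m>n^{1/(2a-1)}$. Put $\lambda=\max\{1,\log(n/m)\}$ and $d=\lfloor\sqrt{q\lambda}/4\rfloor$. We may assume that $n$ exceeds a constant, and then $1\le d\le q/2$. The bound is $\lesssim(m\lambda)^{-1}$ if $m<n$, and $\lesssim n^{-1}$ if $m\ge n$. This gives the remaining upper bounds. ∎

## S6 Theorem 3: Lower Bounds

**Step 1: the submodel.** Use the step noise of Section S1 and the design $\beta_{jI}=|I|^a\zeta_{jI}/8$, with the $\zeta_{jI}$ independent and uniform on $[-1,1]$. The densities lie in $[1/2,3/2]$, and Assumption 2 holds.

For an integer $k\ge2$, let $\psi_k(s)=\sin\{(k+1)\arccos(2s-1)\}$ on $[0,1]$. By orthogonality of the Chebyshev polynomials of the second kind, $\psi_k$ is orthogonal to the polynomials of degree less than $k$. With $2s-1=\cos\phi$, its primitive is
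$$\int_0^s\psi_k=\frac14\Big\{\frac{\sin((k+2)\phi)}{k+2}-\frac{\sin(k\phi)}k\Big\}.$$
This primitive has mean zero and squared $L^2$ norm of order $k^{-2}$.

Let $K\ge4$ be a power of two. Let $\mathcal I$ be the set of dyadic intervals of length $1/K$ in $[1/4,3/4]$. For $I\in\mathcal I$ and a small constant $\gamma\le1/4$, let $g^I$ be the continuous function that vanishes outside $I$ and has derivative $\gamma\psi_k(K(x-x_I))$ on $I$. Consider
$$\theta_0=\tfrac12\mathrm{id},\qquad\theta_1=\tfrac12\mathrm{id}+\sum_{I\in\mathcal I}\omega_Ig^I,\qquad\theta_j=0\ \ (j\ge2),$$
for $\omega\in\{0,1\}^{\mathcal I}$. The $g^I$ are orthogonal and have mean zero. Suppose that the $n$-sample Kullback–Leibler divergence between neighboring vertices is at most $1/2$. Then Assouad's lemma (Tsybakov, 2009, Section 2.7) gives
$$\mathfrak R(n,m)\gtrsim\sum_{I\in\mathcal I}\|g^I\|_{L^2}^2\asymp\gamma^2(Kk)^{-2}.\tag{17}$$

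**Step 2: the divergence.** Only the first predictor is informative. Write $F=F_1$, let $X$ be its sample, and reveal also the collection $\mathcal F$ of its coefficients on intervals longer than $1/K$. The law of $(X,\mathcal F)$ does not depend on $\omega$.

By (10), every value of $R$ has conditional probability at least $1/\{2(m+1)\}$. Write $b=(b_{r,m})_{r=0}^m$. For two vertices that differ at $I$, the one-unit chi-square divergence satisfies
$$\chi^2\le2(m+1)\,\mathbb E|\Delta|^2,\qquad\Delta=\mathbb E\Big\{\int_Ib(F)\,dg^I\ \Big|\ X,\mathcal F\Big\},\tag{18}$$
where $|\cdot|$ is the Euclidean norm.

On $I$, the function $F$ takes values in $[1/8,7/8]$. For $u$ in this range, $\max_rb_{r,m}(u)\lesssim m^{-1/2}$. Moreover,
$$\sum_r\frac{b_{r,m}(u+s)\,b_{r,m}(u+t)}{b_{r,m}(u)}=\Big\{1+\frac{st}{u(1-u)}\Big\}^m .$$
Comparing the coefficients of $s^it^i$ gives, uniformly in $i$,
$$|b^{(i)}(u)|^2\lesssim m^{-1/2}\,i!\,(10m)^i .\tag{19}$$

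Write $F=\ell+W$ on $I$, where $\ell$ interpolates $F$ linearly between the endpoints. Then $\ell$ is determined by $\mathcal F$ and has slope at most $3/2$. The function $W$ depends only on the coefficients $\zeta^I$ attached to $I$ and its subintervals. It has mean zero, and $\|W\|_\infty\lesssim K^{-a-1/2}$.

Expand $b(F)$ as $b(\ell)+b'(\ell)W$ plus a remainder, and write $\Delta=\Delta_0+\Delta_1+\Delta_2$ accordingly.

For $\Delta_0$, the Taylor polynomial of $b\circ\ell$ of degree $k-1$ integrates to zero against $dg^I$. By (19),
$$|\Delta_0|^2\lesssim\gamma^2K^{-2}m^{-1/2}(23m/K^2)^k/k! .$$

For $\Delta_1$, let $\mathrm{TV}$ be the total variation distance between the law of $\zeta^I$ and its conditional law given $(X,\mathcal F)$. Then $|\mathbb E\{W(x)\mid X,\mathcal F\}|\lesssim K^{-a-1/2}\,\mathrm{TV}$. By Pinsker's inequality, $\mathbb E\,\mathrm{TV}^2$ is at most the mutual information between $\zeta^I$ and $(X,\mathcal F)$. Revealing all coefficients other than $\zeta^I$ can only increase this information.

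Let $f$ be the predictor density, and let $f_\circ$ be the density obtained by setting $\zeta^I=0$. Since $\zeta^I$ is independent of the other coefficients,
$$\mathbb E\,\mathrm{TV}^2\le m\,\mathbb E\operatorname{KL}(f,f_\circ)\le2m\,\mathbb E\|f-f_\circ\|_{L^2}^2\lesssim mK^{-2a}.$$
Together with (19) for $i=1$, this yields $\mathbb E|\Delta_1|^2\lesssim\gamma^2m^{3/2}K^{-4a-3}$.

For $\Delta_2$, (19) with $i=2$ gives $|\Delta_2|^2\lesssim\gamma^2m^{3/2}K^{-4a-4}$. Substituting the three bounds in (18),
$$\chi^2\lesssim\gamma^2\Big\{\frac{m^{1/2}}{K^2}\,\frac{(23m/K^2)^k}{k!}+\frac{m^{5/2}}{K^{4a+3}}\Big\}.\tag{20}$$

**Step 3: the choice of $K$ and $k$.** It suffices to make the braces in (20) of order at most $1/n$, and then to take $\gamma$ small. The second term is at most $1/n$ when $K\ge K_0$. Note also that
$$(K_0^2/m)^{(4a+3)/2}=n/m^{2a-1}.$$

If $m\le n^{1/(2a-1)-\epsilon}$, then $m/K_0^2$ is at most a negative power of $n$. We may take $K\asymp K_0$ and a fixed $k=k(a,\epsilon)$. Then (17) gives $\mathfrak R\gtrsim K_0^{-2}$.

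In general, take $k=\lceil2\log_2n\rceil$, and let $K$ be the least power of two that is at least $\max\{K_0,12\sqrt{m/k},4\}$. Since $k!\ge(k/e)^k$, the first term in (20) is at most $k2^{-k}\lesssim1/n$. Hence
$$\mathfrak R(n,m)\gtrsim\min\{(K_0\log n)^{-2},(m\log n)^{-1}\}.$$
For $m\ge n^{1/(2a-1)+\epsilon}$, the minimum has order $(m\log n)^{-1}$. For every $m<n$, it is $\gtrsim r(n,m)(\log n)^{-2}$.

It remains to prove that $\mathfrak R\gtrsim1/n$. Reveal $\xi$ and $v$. The conditional density of $v$ is $Q_{\Gamma(\xi)}'\ge1/2$. Adding $\gamma n^{-1/2}\psi_2$ to $\theta_1'=1/2$ changes this density by $O(\gamma n^{-1/2})$. The $n$-sample divergence is $O(\gamma^2)$, and Le Cam's two-point bound gives the claim. ∎

## S7 Proof of Theorem 4

*Upper bound.* Form $\hat M_I$ with $q=1$. Then (14) and (16) give
$$M_I(\theta)=\Sigma_I\delta_I,\qquad\mathbb E\sup_\theta|\hat M_I(\theta)-M_I(\theta)|\lesssim n^{-1/2}.$$
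Let $\mathcal J$ be the set of dyadic intervals longer than $1/K$ that contain $0$ or $1$. The Haar expansions at the two endpoints and (3) give
$$|\delta_j(1)-\delta_j(0)|\lesssim\sum_{I\in\mathcal J}|I|^{-1/2}|\delta_I|+K^{-1}.$$
Minimize $\sum_{I\in\mathcal J}|I|^{-2a-1/2}|\hat M_I(\theta)|$ over $\Theta_B$, and report the weights of the minimizer. Arguing as in Section S4, the expected error is $\lesssim K^{2a+1/2}n^{-1/2}+K^{-1}$. Take $K\asymp n^{1/(4a+3)}$.

*Lower bound.* Use the design and noise of Section S6. Let $I=[0,1/K]$, with $K\asymp n^{1/(4a+3)}$ a power of two. Choose a polynomial $\psi$ with $\int_0^1\psi=1$ and $\int_0^1s^i\psi(s)\,ds=0$ for $1\le i\le m$.

Let $g(0)=0$ and $g'(x)=\gamma\psi(Kx)1_I(x)$, where $\gamma\|\psi\|_\infty\le1/4$. Compare
$$(\theta_0,\theta_1)=(\tfrac12\mathrm{id},\tfrac12\mathrm{id})\qquad\text{and}\qquad(\theta_0,\theta_1)=(\tfrac12\mathrm{id}-g,\tfrac12\mathrm{id}+g).$$
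Their weights differ by $\gamma/K$. The bound (18) holds with $\int_I\{b(F(x))-b(x)\}\,dg(x)$ inside the conditional expectation.

The entries of $b$ are polynomials of degree $m$, and $\ell(0)=0$. So $\int b(\ell)\,dg$ and $\int b(x)\,dg(x)$ both equal $b(0)\gamma/K$, and $\Delta_0=0$. The bounds on $\Delta_1$ and $\Delta_2$ hold as before, with constants depending on $m$. Thus $n\chi^2\lesssim\gamma^2$, and Le Cam's bound completes the proof. ∎

## S8 Absolutely Continuous Responses

The lower bounds above use a single, known design. We verify the remaining claim of Remark 3. In all the submodels, $Q=Q_{\Gamma(\xi)}$ satisfies $1/4\le Q'\le C$.

Fix $\tau\le1/8$ and draw $v$ with density $Q'$. Let $E$ be the event that $v\in[\tau^2,1-\tau^2]$ and that an independent trial with success probability $1-\tau$ succeeds. On $E$, set
$$\eta=v\operatorname{Unif}[0,\tau^4]+(1-v)\operatorname{Unif}[1-\tau^4,1].$$
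The function $\bar Q=\mathbb E(Q_\eta1_E\mid\xi)$ is absolutely continuous, with
$$\bar Q'\le(1-\tau)Q'+\tau^2\le Q'-\tau/8 .$$
On $E^c$, set $Q_\eta=(Q-\bar Q)/\mathbb P(E^c\mid\xi)$. Then $\eta$ is absolutely continuous, and $T_\varepsilon=Q_\eta\circ Q^{-1}$ is increasing with conditional mean $\mathrm{id}$.

Since $\mathbb P(E^c)\lesssim\tau$, the law of the data is within $O(n\tau)$ in total variation of a parameter-free randomization of the step-noise data. Projecting onto the parameter set makes the loss bounded. Letting $\tau\to0$ therefore transfers the lower bounds. ∎
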